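# Minimax Logspline Density Estimation under Censoring and Truncation without Positivity Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the estimation of a density on $[0,1]$ whose logarithm lies in a Besov ball with smoothness $\alpha>1/2$ and indices $2\le p,q<\infty$. The data are either left-truncated and right- or interval-censored, or doubly truncated and uncensored. In the first case the probability of failure in $[0,1]$ is kept away from zero and one. For every sample size and every law of the censoring and truncation variables among the sampled subjects, we determine the minimax Kullback–Leibler risk up to constants that depend only on the class of densities. A logspline estimate that uses the class, but not this law, attains the risk. For left-truncated and right-censored data and $p=q$, the rate $n^{-2\alpha/(2\alpha+1)}$ is attainable if and only if $\int R^{-2\alpha/(2\alpha+1-2/p)}<\infty$, where $R(t)$ is the probability that follow-up is planned at time $t$. Explicit rates are also found for a single inspection after entry and for short truncation windows.

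*Key words:* Besov space, double truncation, interval-censoring, left-truncation, minimax risk, modulus of continuity, right-censoring

## 1. Introduction

This paper determines how accurately a smooth density can be estimated under a given scheme of censoring and truncation. Let $X$ be a lifetime, $T$ an entry time and $C$ a censoring time, with $(T,C)$ independent of $X$. In the classical scheme a subject is sampled only if $\min(X,C)\ge T$, and one records $T$, $\min(X,C)$ and whether $X\le C$.

Logspline estimates for complete data were analysed by Stone (1990) and Barron & Sheu (1991), and Kooperberg & Stone (1992) gave an algorithm for censored data. For the classical scheme, Koo, Kooperberg & Park (1999, th. 3) obtained the Kullback–Leibler (KL) rate $O_P(n^{-2\alpha/(2\alpha+1)})$ when the log-density has Besov smoothness $\alpha>1/2$ with $p\ge2$. They assumed that the at-risk probability is bounded away from zero, so that the product-limit estimator converges at the rate $n^{-1/2}$, and they conjectured that their rate is optimal.

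Later work gives adaptive estimates and sharp constants under conditions on the at-risk probability; see Brunel & Comte (2005) and Efromovich (2018). Other schemes have been treated one at a time: current status data by Efromovich (2021), two separated inspections by Groeneboom (2014), and double truncation by Moreira & de Uña-Álvarez (2012). For double truncation, Bamio & de Uña-Álvarez (2026) note that primitive conditions for the KL rates of smoothing splines are lacking. Antoniadis *et al.* (2014) studied the related problem of regression with a design density that has a zero.

We make no assumption on the law of the scheme. Follow-up may mix continuous monitoring with isolated inspections, the at-risk probability may vanish, and the density need not be identifiable. For $\alpha>1/2$ and $2\le p,q<\infty$, we show that the minimax risk over the class of section 2.2 is of the order of one variational quantity $\rho_n^2$, uniformly over schemes. The same holds for uncensored doubly truncated data. The upper bound also covers infinite $p$ or $q$, and it gives the rate of Koo *et al.* in expectation. Our estimate differs from theirs, and it does not adapt to unknown smoothness.

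The quantity $\rho_n$ is a vector-valued version of the modulus of Donoho & Liu (1991). For *linear* observation models, risk bounds of this kind and the duality behind lemma 5 are due to Juditsky & Nemirovski (2018) and Pathak *et al.* (2024). Neykov (2025) also exploits the type 2 property that underlies lemma 1(iii). Here the model is non-linear, the design is random with unknown law, and part of the design is hidden by the failures. We reduce the problem exactly to a binary regression. We then construct a pilot estimate whose errors at the $n$ design points have a bounded expected sum of *fourth* powers, whatever the design. This makes linearization harmless for every $\alpha>1/2$.

Section 2 defines the models and the modulus, and section 3 states the results. The estimate is constructed in section 4. Section 5 contains examples, and section 6 the proofs.

## 2. Logspline densities and observation schemes

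We write $a\lesssim b$ if $a\le Kb$, where $K$ depends only on the parameters $\alpha,k,p,q,M,\kappa$ introduced below, and $a\asymp b$ if also $b\lesssim a$. Constants called $K$ or $c$ are of the same kind. The Euclidean norm is $|\cdot|$.

### 2.1. Logspline densities and Besov spaces

Fix an integer $k>\alpha$. Let $\mathcal S_j$ be the space of splines of order $k$ on $[0,1]$ with knots at the multiples of $2^{-j}$. A logspline density has the form $e^s/\int e^s$ with $s\in\mathcal S_j$. Write $D(f\|f')=\int f\log(f/f')$. If $d=\log f-s$, then $\log x\le x-1$ gives

$$D\Big(f\,\Big\|\,e^s\big/\textstyle\int e^s\Big)\le\int f\,(d+e^{-d}-1)\le\tfrac12e^{\|d\|_\infty}\int fd^2. \tag{2.1}$$

For $h:[0,1]\to\mathbb R^m$, let $\|h\|_p$ be the $L_p$ norm of $|h|$. Let $\omega_k(h,t)_p=\sup_{0<u\le t}\|\Delta_u^kh\|_p$, where the $k$th difference is taken to be zero if it involves points outside $[0,1]$. Set

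$$\|h\|_B^2=\|h\|_p^2+\Big[\int_0^1\{t^{-\alpha}\omega_k(h,t)_p\}^q\,\frac{dt}t\Big]^{2/q},$$

with a supremum when $q=\infty$. For $m=1$ this is a norm of the Besov space $B=B^\alpha_{pq}$. Unless stated otherwise we assume

**(C1)** $\alpha>1/2$ and $2\le p,q\le\infty$.

We use three standard facts about real-valued functions.

**(B1)** The space $B$ embeds in $C[0,1]$. For $\eta\le1$, its unit ball is covered by $\exp(K\eta^{-1/\alpha})$ balls of radius $\eta$ in the supremum norm (Edmunds & Triebel, 1996, sect. 3.3).

**(B2)** We have $\|g_1g_2\|_B\lesssim\|g_1\|_B\|g_2\|_B$, and indefinite integration is bounded on $B$. Composition with a $C^\infty$ function maps bounded subsets of $B$ to bounded subsets (Runst & Sickel, 1996, chs 4 and 5).

**(B3)** For $p<\infty$ and $t\le1$, $\omega_k(g,t)_p^p\lesssim t^{-1}\int_0^t\|\Delta^k_ug\|_p^p\,du$. On an interval $I$, the $p$th power of the $L_p(I)$ distance from $g$ to the polynomials of degree less than $k$ is at most

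$$K|I|^{-1}\int_0^{|I|}\int_{x,\,x+ku\in I}|\Delta_u^kg(x)|^p\,dx\,du$$

(DeVore & Lorentz, 1993, ch. 6).

Throughout, $\varepsilon$ denotes a vector of independent symmetric signs.

**Lemma 1.** *(i) If the matrix $A$ has operator norm at most one, then $\|Ah\|_B\le\|h\|_B$. (ii) $\|h\|_B^2\le\sum_l\|h_l\|_B^2$. (iii) If $p,q<\infty$, then $E\|\varepsilon\cdot h\|_B^2\lesssim\|h\|_B^2$.*

*Proof.* Part (i) follows from $|\Delta_u^kAh|\le|\Delta_u^kh|$. Part (ii) is the triangle inequality in $L_{p/2}$ and $L_{q/2}$. For (iii), (B3) bounds $\|\varepsilon\cdot h\|_B$ by $\|\varepsilon\cdot h\|_p$ plus an iterated $L_q(L_p)$ norm of $\varepsilon\cdot\Delta_u^kh(x)$. Take the moment of order $\max(p,q)$, move it inside by Minkowski's inequality, and apply Khintchine's inequality. ∎

### 2.2. Observation schemes

**Follow-up schemes.** A *plan* $Z\subset[0,1]$ is the set of times at which a subject's status is to be checked. It is a non-empty finite union of points and closed intervals. Put $T=\min Z$ and $C=\max Z$. The *cell* of $x\in[T,C]$ is $z(x)=[u(x),v(x)]$, where

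$$u(x)=\max\{t\in Z:t\le x\},\qquad v(x)=\min\{t\in Z:t\ge x\}.$$

The $n$ sampled subjects are independent, and their plans have an arbitrary common law $P$. Given $Z$, the lifetime has survivor function $\exp(-\int_T^x\lambda)$ for $T\le x\le1$. If $X>C$, we observe this fact and $Z$. Otherwise we observe $z(X)$ and $Z\cap[0,v(X)]$. Thus $Z=[T,C]$ is the classical scheme, and a finite $Z$ gives left-truncated, interval-censored data.

Let $\Lambda(x)=\int_0^x\lambda$ and $\pi=1-e^{-\Lambda(1)}$. As in Koo *et al.*, the target is the conditional density $f=\lambda e^{-\Lambda}/\pi$ of $X$ on $[0,1]$. For fixed $M>0$ and $0<\kappa<1/2$, the parameter class is

$$\|\log f\|_B\le M,\qquad\kappa\le\pi\le1-\kappa. \tag{2.2}$$

We use the parameter $\theta=\lambda=\pi f/(1-\pi\int_0^\cdot f)$ and put $\mathcal H=B$.

**Window schemes.** Each sampled subject has an interval $W\subset[0,1]$ of positive length, with an arbitrary law $P$. Given $W$, the variable $X$ has density $f1_W/\int_Wf$, and $(W,X)$ is observed. This is double truncation. The class is $\|\log f\|_B\le M$. We use the parameter $\theta=\log f-\int\log f$ and put $\mathcal H=\{g\in B:\int g=0\}$.

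In either case let $\Theta\subset\mathcal H$ be the set of parameters. By (B1) and (B2), $\Theta$ is bounded in $B$, and the densities are uniformly bounded above and away from zero, as are the hazards in a follow-up scheme. Hence

$$\|\log f_\theta-\log f_{\theta'}\|_2\lesssim\|\theta-\theta'\|_2,\qquad\theta,\theta'\in\Theta. \tag{2.3}$$

### 2.3. Information and the modulus

For a cell $z$, let $\langle z,g\rangle$ be the mean of $g$ over $z$, or its value there if $z$ is a point. For follow-up and window schemes respectively, define

$$Q(g)=E\int_T^C\langle z(x),g\rangle^2dx,\qquad Q(g)=E\operatorname{var}\{g(U)\mid W\},$$

where $U$ is uniform on $W$. Call $h=(h_1,\dots,h_m)$, with $m$ arbitrary and $h_l\in\mathcal H$, *feasible* if

$$\|h\|_B\le1\quad\text{and}\quad nQ(a\cdot h)\le|a|^2\ \text{ for all }a\in\mathbb R^m .$$

The modulus is

$$\rho_n^2=\rho_n^2(P)=\sup\{\|h\|_2^2:h\text{ is feasible}\}.$$

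Clearly $\rho_n^2\le1$. The function $cn^{-1/2}(x-1/2)$ is feasible, so $\rho_n^2\gtrsim1/n$.

## 3. Minimax results

Let

$$\mathcal R_n(P)=\inf_{\hat f}\sup_{\theta\in\Theta}E\,D(f_\theta\|\hat f),$$

where the estimates may depend on $P$. Theorems 1 and 2 apply to both types of scheme.

**Theorem 1.** *Under (C1) there is a logspline estimate $\hat f$, constructed from the data and $\alpha,k,p,q,M,\kappa$ alone, such that for every $n$ and every $P$,*

$$\sup_{\theta\in\Theta}E\,D(f_\theta\|\hat f)\lesssim\rho_n^2(P).$$

For the matching lower bound we also assume

**(C2)** $p<\infty$ and $q<\infty$.

**Theorem 2.** *Under (C1) and (C2), for every $n$ and every $P$,*

$$\mathcal R_n(P)\asymp\rho_n^2(P).$$

*Under (C1) alone, $\mathcal R_n(P)\gtrsim n^{-2\alpha/(2\alpha+1)}$.*

For the classical scheme these theorems give the exact replacement for the positivity condition.

**Theorem 3.** *Assume (C1). Let $Z=[T,C]$ and $R(t)=P(T\le t\le C)$.*

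*(i) We have $\rho_n^2\lesssim(n^{-1}\int_0^1R^{-1})^{2\alpha/(2\alpha+1)}$.*

*(ii) Let $p=q<\infty$, and put*

$$r=\frac{2\alpha}{2\alpha+1-2/p},\qquad A=\Big(\int_0^1R^{-r}\Big)^{1/r}\le\infty .$$

*Then*

$$\mathcal R_n(P)\lesssim(A/n)^{2\alpha/(2\alpha+1)},\qquad\liminf_{n\to\infty}n^{2\alpha/(2\alpha+1)}\mathcal R_n(P)\gtrsim A^{2\alpha/(2\alpha+1)}.$$

*In particular, $\mathcal R_n(P)=O(n^{-2\alpha/(2\alpha+1)})$ if and only if $A<\infty$.*

*Remark 1.* In Koo *et al.* the times are not confined to $[0,1]$. Give a sampled subject the plan $[T\vee0,C\wedge1]$ if $T\vee0\le\min(X,C,1)$, and the uninformative plan $\{1\}$ otherwise. This is a follow-up scheme whose $R$ is at least their at-risk probability. Their positivity condition therefore makes $1/R$ bounded, and any distribution satisfying their assumptions satisfies (2.2) for some $M$ and $\kappa$. Theorems 1 and 3(i) give their rate in expectation, and theorem 2 gives its optimality. Both conclusions extend to $1\le q<2$: the first because $B^\alpha_{pq}\subset B^\alpha_{p2}$, and the second with the same proof.

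*Remark 2.* Suppose $R(t)$ is of order $t^\gamma$, $\gamma\ge0$, and $p=q<\infty$. The usual rate then holds exactly when $\gamma<1+(1-2/p)/(2\alpha)$. For $p>2$ this includes $\gamma=1$. In that case $\int R^{-1}=\infty$, so Woodroofe's (1985) condition for root-$n$ convergence of the product-limit estimator fails.

*Remark 3.* The lower bounds hold fixed the law of the plans or windows *among sampled subjects*. Their law before truncation is treated as an unknown nuisance parameter. The bounds remain valid if every plan is revealed in full.

*Remark 4.* We do not prove $\mathcal R_n\gtrsim\rho_n^2$ for infinite $p$ or $q$, and we do not treat right-truncation combined with censoring.

## 4. Construction of the estimate

The construction has four steps. No claim of computational efficiency is made. Approximate minimizers are chosen from countable dense sets, which makes them measurable.

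**Step 1: binary responses.** In a follow-up scheme, draw $X'=T+\xi$ for each subject, with $\xi$ an independent standard exponential variable, and let $Y=\min(X,X')$. If $Y\le C$, set

$$z=z(Y),\qquad y=1\{X\le v(Y)\}.$$

These can be computed from the data and $X'$, because the plan is known up to the end of the cell of $X$. For a cell of length $\ell$, define the link $\Psi_z$ by

$$\frac{\Psi_z(s)}{1-\Psi_z(s)}=\frac{e^{\ell s}-1}{1-e^{-\ell}},$$

where the right side is read as $s$ when $\ell=0$. If $Y>C$, let $z$ be the zero functional, let $y$ be a fair coin, and let $\Psi_z$ be the logistic function.

In a window scheme, draw $U$ uniformly on $W$, and let $x<x'$ be the ordered values of $X$ and $U$. Set $\langle z,g\rangle=g(x)-g(x')$ and $y=1\{X=x\}$, and let $\Psi_z$ be the logistic function.

These devices are versions of case-base sampling (Hanley & Miettinen, 2009) and of conditioning on order statistics (Kalbfleisch, 1978). In all cases $|\langle z,g\rangle|\le2\|g\|_\infty$. On the smallest interval containing $\{\langle z,\theta\rangle:\theta\in\Theta\}$,

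$$\Psi_z'\asymp1,\qquad|\Psi_z''|\lesssim1. \tag{4.1}$$

Write $\mu_i(\theta)=\Psi_{z_i}(\langle z_i,\theta\rangle)$, and let $\mu(\theta)$ and $y$ denote the corresponding vectors in $\mathbb R^n$.

**Step 2: the pilot.** By (B1) and (4.1), there are sets $\mathcal N_j\subset\Theta$, $j\ge0$, with $\log|\mathcal N_j|\lesssim2^{j/\alpha}$ and the following property. For each $\theta\in\Theta$, some $\theta'\in\mathcal N_j$ satisfies $\max_i|\mu_i(\theta)-\mu_i(\theta')|\le2^{-j}$ for every design. Let $\Sigma_j$ consist of the non-zero vectors with entries

$$\sigma_i=\operatorname{sign}\{\mu_i(\theta')-\mu_i(\theta'')\}\;1\{|\mu_i(\theta')-\mu_i(\theta'')|>4\cdot2^{-j}\},\qquad\theta',\theta''\in\mathcal N_j .$$

Define a seminorm on $\mathbb R^n$ by

$$N(x)=\sup_{j\ge0}\,2^{-j/(2\alpha)}\max_{\sigma\in\Sigma_j}\frac{|\sigma\cdot x|}{|\sigma|},$$

where an empty maximum is zero. Let $\tilde\theta$ minimize $N(y-\mu(\theta))$ over $\Theta$ to within one. This is a multiscale relative of the minimum distance estimate of Yatracos (1985).

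**Step 3: a linear correction.** Choose $\gamma_1,\dots,\gamma_n\in L_2[0,1]$, as functions of $z_1,\dots,z_n$, to minimize

$$\mathcal J(\gamma)=\sup_{g\in\mathcal H,\ \|g\|_B\le1}\Big\|g-\sum_i\langle z_i,g\rangle\gamma_i\Big\|_2^2+\sum_i\|\gamma_i\|_2^2$$

to within $1/n$. Put

$$\hat\theta=\tilde\theta+\sum_i\frac{y_i-\mu_i(\tilde\theta)}{\Psi'_{z_i}(\langle z_i,\tilde\theta\rangle)}\,\gamma_i .$$

Hirshberg & Wager (2021) correct a pilot with minimax weights in this way for scalar functionals. The comparison with population weights in lemma 5 follows their idea.

**Step 4: the logspline.** Let $\check\theta$ minimize $\|\theta-\hat\theta\|_2$ over $\Theta$ to within $1/n$. By (B1), we can fix $j$ so large that every $\log f_\theta$, $\theta\in\Theta$, is within $1/n$ of $\mathcal S_j$ in the supremum norm. Let $s$ be such an approximation to $\log f_{\check\theta}$. Let $\bar s\in\mathcal S_j$ be its expectation over the auxiliary variables of step 1, and set $\hat f=e^{\bar s}/\int e^{\bar s}$.

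## 5. Examples

Both examples assume (C1) and (C2). In the first, each subject is inspected once after entry.

**Corollary 1.** *Let $Z=\{T,C\}$. Suppose the density of $(T,C)$ on $0<u<v<1$ lies between two positive multiples of $(v-u)^{-\beta}$, where $\beta<1$. Then for $n\ge2$, with constants that also depend on $\beta$ and these multiples,*

$$\mathcal R_n(P)\asymp\begin{cases}n^{-2\alpha/(2\alpha+3-\beta)},&0<\beta<1,\\ (n\log n)^{-2\alpha/(2\alpha+3)},&\beta=0,\\ n^{-2\alpha/(2\alpha+3)},&\beta<0.\end{cases}$$

The logarithmic gain at $\beta=0$ parallels the one known for the distribution function under case 2 interval-censoring (Birgé, 1999).

The second example is interval sampling with a window of length $w$.

**Corollary 2.** *Let $W=[V-w,V]\cap[0,1]$, where $V$ is uniform on $(0,1+w)$ among sampled subjects. Then, uniformly in $0<w\le1$,*

$$\mathcal R_n(P)\asymp n^{-2\alpha/(2\alpha+1)}+\min\{1,(nw^2)^{-1}\}.$$

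Here every point is covered with the same probability. Nevertheless, the usual rate is lost once $w$ is of smaller order than $n^{-1/(4\alpha+2)}$, because distant values of $f$ can be compared only through a long chain of windows.

## 6. Proof of minimax results

### 6.1. The upper bound

**Lemma 2.** *The pairs $(z_i,y_i)$ are independent and identically distributed, and $E(y_i\mid z_i)=\mu_i(\theta)$. The law $\nu$ of $z_i$ satisfies $\int\langle z,g\rangle^2d\nu\ge c_1Q(g)$, where $c_1\in(0,1]$ does not depend on $\theta$ or $P$.*

*Proof.* In a follow-up scheme, condition on $Z$ and put $S(x)=\exp\{-\int_T^x(\lambda+1)\}\asymp1$. Consider a cell $[u,v]$ of length $\ell>0$ on which $\lambda$ has mean $\bar\lambda$. The probabilities that it is selected with $y=1$ and with $y=0$ are

$$S(u)(1-e^{-\ell\bar\lambda})\quad\text{and}\quad S(u)e^{-\ell\bar\lambda}(1-e^{-\ell}).$$

On the interior of $Z$, the corresponding densities are $S(x)\lambda(x)$ and $S(x)$. The ratios are the odds in step 1, and they depend on $Z$ only through the cell. The sums are at least $c\ell$ and $c$ respectively, which gives the inequality.

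In a window scheme, given $W$ and $(x,x')$, the odds of $y=1$ are $f(x)/f(x')=e^{\langle z,\theta\rangle}$. Given $W$, the ordered pair has density at least $c|W|^{-2}$, which again gives the inequality. ∎

Put $e_i=y_i-\mu_i(\theta)$, and let $E_z$ denote expectation given $z_1,\dots,z_n$.

**Lemma 3.** *For every design, $E_z\sum_i\langle z_i,\tilde\theta-\theta\rangle^4\lesssim1$.*

*Proof.* Given the design, Hoeffding's inequality bounds the probability that $N(e)>x$ by $\sum_j2\exp\{(K-2x^2)2^{j/\alpha}\}$. Hence $E_zN(e)^2\lesssim1$. With $d=\mu(\tilde\theta)-\mu(\theta)$, the definition of $\tilde\theta$ gives $N(d)\le2N(e)+1$.

Fix $j$, and form $\sigma$ from the approximants of $\tilde\theta$ and $\theta$ in $\mathcal N_j$. If $|d_i|>6\cdot2^{-j}$, then $\sigma_i\ne0$. If $\sigma_i\ne0$, then $\sigma_id_i>2\cdot2^{-j}$. Therefore

$$2^{1-j}|\sigma|^2\le\sigma\cdot d\le N(d)\,2^{j/(2\alpha)}|\sigma|,$$

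and so

$$\#\{i:|d_i|>6\cdot2^{-j}\}\le|\sigma|^2\le N(d)^2\,2^{j(2+1/\alpha)} .$$

Since $|d_i|\le1$, summation over dyadic ranges gives

$$\sum_id_i^4\lesssim N(d)^2\sum_j2^{-j(2-1/\alpha)} .$$

The series converges because $\alpha>1/2$. Finally, $|\langle z_i,\tilde\theta-\theta\rangle|\lesssim|d_i|$ by (4.1). ∎

**Lemma 4.** *Let $\mathcal G$ be a subset of a ball of radius $K$ in $B$. Let $w_i:\mathcal G\to[-K,K]$ be $K$-Lipschitz for the supremum norm. If the $\xi_i$ are independent and centred with $|\xi_i|\le1$, and the $\gamma_i\in L_2$ are fixed, then*

$$E\sup_{g\in\mathcal G}\Big\|\sum_i\xi_iw_i(g)\gamma_i\Big\|_2^2\lesssim\sum_i\|\gamma_i\|_2^2 .$$

*Proof.* Write $\Gamma^2$ for the sum on the right. If $\max_i|d_i|\le\eta$, then $\|\sum\xi_id_i\gamma_i\|_2$ has mean at most $\eta\Gamma$. By the bounded differences inequality, it exceeds $(1+x)\eta\Gamma$ with probability at most $e^{-x^2/2}$. The maximum over $m$ such vectors $d$ therefore has root mean square $\lesssim\eta\Gamma\sqrt{\log2m}$.

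Expand $w_i(g)$ as a telescoping sum along $2^{-j}$-nets of $\mathcal G$. By (B1), the root mean square of the supremum is $\lesssim\Gamma\sum_j2^{-j}2^{j/(2\alpha)}\lesssim\Gamma$. ∎

**Lemma 5.** *The weights of step 3 satisfy $E\mathcal J(\gamma)\lesssim\rho_n^2$.*

*Proof.* For $\phi$ in the Hilbert space $L_2(\nu;L_2[0,1])$, put $L_\phi g=\int\langle z,g\rangle\phi(z)\,d\nu$. For a finitely supported probability measure $\tau$ on the unit ball of $\mathcal H$, put

$$F(\phi,\tau)=\int\|g-L_\phi g\|_2^2\,d\tau(g)+\frac1n\int\|\phi(z)\|_2^2\,d\nu .$$

Suppose $\tau$ has masses $\tau_l$ at $g_l$, and let $H$ be the column vector with entries $\sqrt{\tau_l}\,g_l$. By lemma 1(ii), $\|H\|_B\le1$. Define

$$G=n\int\langle z,H\rangle\langle z,H\rangle^{\!\top}d\nu,\qquad\phi_\tau(z)=n\langle z,H\rangle^{\!\top}(I+G)^{-1}H .$$

Then $H-L_{\phi_\tau}H=(I+G)^{-1}H$, and so

$$F(\phi_\tau,\tau)=\int_0^1H^\top\{(I+G)^{-2}+G(I+G)^{-2}\}H=\|h\|_2^2,\qquad h=(I+G)^{-1/2}H .$$

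By lemma 1(i), $\|h\|_B\le1$. Also

$$n\int\langle z,a\cdot h\rangle^2d\nu=a^\top G(I+G)^{-1}a\le|a|^2 .$$

By lemma 2, $\sqrt{c_1}\,h$ is feasible. Hence $F(\phi_\tau,\tau)\le\rho_n^2/c_1$.

All the $\phi_\tau$ lie in the weakly compact ball $\int\|\phi\|_2^2\,d\nu\le n\rho_n^2/c_1$. The function $F$ is convex and weakly lower semicontinuous in $\phi$, and affine in $\tau$. Under these conditions the minimum over the ball and the supremum over $\tau$ may be interchanged (Fan, 1953). Thus a single $\phi$ satisfies

$$\sup_{g\in\mathcal H,\ \|g\|_B\le1}\|g-L_\phi g\|_2^2+\frac1n\int\|\phi\|_2^2\,d\nu\le\rho_n^2/c_1 .$$

Take $\gamma_i^0=\phi(z_i)/n$, so that $E\sum\|\gamma_i^0\|_2^2\le\rho_n^2/c_1$. Symmetrization and lemma 4 give

$$E\sup_g\Big\|\sum_i\langle z_i,g\rangle\gamma_i^0-L_\phi g\Big\|_2^2\le4E\sup_g\Big\|\sum_i\varepsilon_i\langle z_i,g\rangle\gamma_i^0\Big\|_2^2\lesssim\rho_n^2 .$$

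Therefore $E\mathcal J(\gamma)\le E\mathcal J(\gamma^0)+1/n\lesssim\rho_n^2$. ∎

*Proof of theorem 1.* Put $g=\theta-\tilde\theta$ and $w_i(\vartheta)=1/\Psi_{z_i}'(\langle z_i,\vartheta\rangle)$. By Taylor's formula and (4.1),

$$\hat\theta-\theta=\Big\{\sum_i\langle z_i,g\rangle\gamma_i-g\Big\}+\sum_i\zeta_i\gamma_i+\sum_ie_iw_i(\tilde\theta)\gamma_i,\qquad|\zeta_i|\lesssim\langle z_i,g\rangle^2 .$$

Given the design, each of the three terms has expected squared $L_2$ norm $\lesssim\mathcal J(\gamma)$.

- For the first term, use $g\in\mathcal H$ and $\|g\|_B\lesssim1$.
- For the second, use $\|\sum\zeta_i\gamma_i\|_2^2\le\sum\zeta_i^2\sum\|\gamma_i\|_2^2$ and lemma 3.
- For the third, take the supremum over $\tilde\theta\in\Theta$ and apply lemma 4.

Lemma 5 now gives $E\|\hat\theta-\theta\|_2^2\lesssim\rho_n^2$. Since $\|\check\theta-\theta\|_2\le2\|\hat\theta-\theta\|_2+1/n$, (2.3) and Jensen's inequality give $E\|\bar s-\log f_\theta\|_2^2\lesssim\rho_n^2$. Both $\bar s$ and $\log f_\theta$ are uniformly bounded, so (2.1) finishes the proof. ∎

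### 6.2. The lower bound

**Lemma 6.** *For $\theta,\theta'\in\Theta$, the KL distance between the laws of one observation is $\lesssim Q(\theta-\theta')$, even if the plan is revealed.*

*Proof.* Given $Z$, apply the chain rule in time order and bound the survival probabilities by one. A cell of length $\ell>0$ contributes at most the KL distance between Bernoulli laws with means $a=1-e^{-\ell\bar\lambda}$ and $a'=1-e^{-\ell\bar\lambda'}$. This is at most

$$\frac{(a-a')^2}{a'(1-a')}\lesssim\ell(\bar\lambda-\bar\lambda')^2 .$$

The interior of $Z$ contributes at most $\int_Z\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}\lesssim\int_Z(\lambda-\lambda')^2$.

Given a window $W$, apply (2.1) on $W$, with $d$ equal to $\theta-\theta'$ minus its mean over $W$. ∎

We perturb parameters $\theta_0$ for which $f_{\theta_0}\equiv1$. In a window scheme, take $\theta_0=0$ and let $\mathcal V$ be the identity. In a follow-up scheme, take $\theta_0=\lambda_0=\pi/(1-\pi x)$, where $\pi$ is one of two fixed distinct points of $(\kappa,1-\kappa)$, and put

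$$\mathcal Vg=\frac g{\lambda_0}-\int_0^\cdot g,\qquad\text{so that}\qquad\mathcal V^{-1}b=\lambda_0\Big(b+e^{\Lambda_0}\int_0^\cdot e^{-\Lambda_0}\lambda_0b\Big).$$

Both operators are bounded on $L_2$ and on $B$. Let $\Pi g=g-\int g$ and $\mathcal D=\Pi\mathcal V$.

If $d\in\mathcal H$ and $\|d\|_B$ is smaller than a suitable constant, then $\theta_0+d\in\Theta$ and

$$\|\Pi\log f_{\theta_0+d}-\mathcal Dd\|_2\lesssim\|d\|_B\|d\|_2 . \tag{6.1}$$

For windows this is immediate, and the left side is zero. For follow-up schemes it follows from (B2), the power series of the logarithm, and

$$\log f_{\theta_0+d}=\log(1+d/\lambda_0)-\int_0^\cdot d-\log(\pi'/\pi),$$

where the perturbed failure probability $\pi'$ satisfies $|\pi'-\pi|\lesssim\|d\|_2$.

**Lemma 7.** *Let $h_1,\dots,h_m\in\mathcal H$ be such that the $\mathcal Dh_l$ are orthogonal in $L_2$. Suppose that, for some $L$,*

$$\|h\|_2^2\le L\sum_l\|\mathcal Dh_l\|_2^2,\qquad\max_l\,nQ(h_l)\le L,\qquad\Pr(\|\varepsilon\cdot h\|_B\le L)\ge\tfrac34 .$$

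*Then $\mathcal R_n(P)\gtrsim\|h\|_2^2$, with a constant that also depends on $L$.*

*Proof.* Call $\varepsilon$ *good* if $\|\varepsilon\cdot h\|_B\le L$. For a small constant $\delta$, the parameter $\theta_\varepsilon=\theta_0+\delta\,\varepsilon\cdot h$ lies in $\Theta$ for all good $\varepsilon$.

Given an estimate $\hat f$, clip it to an interval $[c,K]$ containing the values of all the $f_\theta$. Let $\hat g$ be $\Pi$ applied to the logarithm of the result. The KL distance dominates the squared Hellinger distance, so $\|\hat g-\Pi\log f_\theta\|_2^2\lesssim D(f_\theta\|\hat f)$. Let $\hat\varepsilon_l$ be the sign of $\int\hat g\,\mathcal Dh_l$. For good $\varepsilon$, orthogonality and (6.1) give

$$\delta^2\sum_l\|\mathcal Dh_l\|_2^2\,1\{\hat\varepsilon_l\ne\varepsilon_l\}\le\|\hat g-\delta\mathcal D(\varepsilon\cdot h)\|_2^2\lesssim D(f_{\theta_\varepsilon}\|\hat f)+\delta^4L^2\|\varepsilon\cdot h\|_2^2. \tag{6.2}$$

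We now use Assouad's argument on the good part of the cube. At least $2^{m-2}$ of the $2^{m-1}$ edges in direction $l$ have two good ends. For small $\delta$, lemma 6 and Pinsker's inequality show that the laws of the sample at the ends of such an edge are within $1/2$ in total variation. Hence

$$2^{-m}\sum_{\varepsilon\text{ good}}\Pr\nolimits_{\theta_\varepsilon}(\hat\varepsilon_l\ne\varepsilon_l)\ge\tfrac18 .$$

Averaging (6.2) yields

$$\frac{\delta^2}{8L}\|h\|_2^2\lesssim\mathcal R_n(P)+\delta^4L^2\|h\|_2^2 .$$

The last term is absorbed when $\delta$ is small. ∎

Fix a $C^\infty$ function $\chi$ supported in $(0,1)$, with $\int\chi=0$ and $\int\chi^2=1$. For $t=1/J$, put

$$b_l(x)=t^\alpha\chi(x/t-l+1),\qquad1\le l\le J. \tag{6.3}$$

Then $\|b_l\|_2^2=t^{2\alpha+1}$. The vector $b$, and every signed sum of distinct $b_l$, is bounded by $Kt^\alpha$ and has $k$th derivative bounded by $Kt^{\alpha-k}$. Each therefore has Besov norm $\lesssim1$.

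*Proof of theorem 2.* The upper bound is theorem 1. For the lower bound, let $h$ be feasible.

In a follow-up scheme, $\|\mathcal Dg\|_2$ is at least a constant times the $L_2$ distance from $g$ to the line spanned by $\mathcal V^{-1}1=\pi(1-\pi x)^{-2}$. The two values of $\pi$ give distinct lines, so the two squared distances add up to at least $c\|g\|_2^2$. For one of these values, therefore, $\sum_l\|\mathcal Dh_l\|_2^2\gtrsim\|h\|_2^2$. In a window scheme this holds because $\mathcal Dh_l=h_l$.

Multiply $h$ by an orthogonal matrix that diagonalizes the Gram matrix of the $\mathcal Dh_l$. This preserves feasibility and both sides of the last inequality. By lemma 1(iii) and Markov's inequality, lemma 7 applies with $L\lesssim1$. Thus $\mathcal R_n(P)\gtrsim\rho_n^2$.

For the last assertion, use (6.3) with an even $J\asymp n^{1/(2\alpha+1)}$, and put $h_l=\mathcal V^{-1}b_l$, so that $\mathcal Dh_l=b_l$. We have $\sum_lQ(h_l)\lesssim t^{2\alpha}$. For follow-up schemes this holds because $Q(g)\le\|g\|_2^2$, and for windows because $\sum_lb_l^2\lesssim t^{2\alpha}$. Keep the $J/2$ indices with the smallest $Q(h_l)$. They satisfy $nQ(h_l)\lesssim nt^{2\alpha+1}\lesssim1$, and lemma 7 gives $\mathcal R_n(P)\gtrsim t^{2\alpha}$. ∎

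### 6.3. Evaluation of the modulus

In this subsection polynomials have degree less than $k$. Let $\mathcal E_I(h)$ be the sum over $l$ of the squared $L_2(I)$ distances from $h_l$ to the polynomials. Apply (B3) with exponent 2 to each coordinate. For the partition of $[0,1]$ into intervals of length $t=1/J$, this gives

$$\sum_I\mathcal E_I(h)\lesssim\omega_k(h,t)_2^2\lesssim t^{2\alpha}\|h\|_B^2. \tag{6.4}$$

**Lemma 8.** *Let $Q_I$ be a non-negative quadratic form on $L_2(I)$. Suppose that $Q_I(g)\le\int_Ig^2$ for all $g$, that $Q_I(g)\gtrsim\int_Ig^2$ for polynomials, and that $Q\ge\iota_IQ_I$ for some $\iota_I>0$. Then every feasible $h$ satisfies*

$$\int_I|h|^2\lesssim\mathcal E_I(h)+\frac1{n\iota_I}.$$

*Proof.* Let $\varphi_1,\dots,\varphi_k$ be a $Q_I$-orthonormal basis of the polynomials, and put $\mathcal Pg=\sum_jQ_I(g,\varphi_j)\varphi_j$. By the first two hypotheses, $\mathcal P$ is bounded on $L_2(I)$, and it fixes polynomials. Hence $\sum_l\int_I(h_l-\mathcal Ph_l)^2\lesssim\mathcal E_I(h)$. Moreover,

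$$\sum_l\int_I(\mathcal Ph_l)^2\lesssim\sum_j\sum_lQ_I(h_l,\varphi_j)^2=\sum_j\sup_{|a|=1}Q_I(a\cdot h,\varphi_j)^2\le\frac k{n\iota_I}.\qquad∎$$

*Proof of theorem 3.* Here $Q(g)=\int g^2R$. In part (i) put $r=1$ and $A=\int R^{-1}$.

*Upper bounds.* Since $\rho_n\le1$, we may assume $A\le n$. For an interval $I$, define

$$\iota_I^{-r}=\frac2{|I|}\int_IR^{-r}.$$

By Markov's inequality, $R\ge\iota_I$ on at least half of $I$. By Remez's inequality, the $L_2$ norm of a polynomial on such a set is at least a constant times its norm on $I$. So lemma 8 applies with $Q_I(g)=\int_{I\cap\{R\ge\iota_I\}}g^2$. We claim that, for $t=1/J$,

$$\rho_n^2\lesssim t^{2\alpha}+A/(nt). \tag{6.5}$$

Taking $t\asymp(A/n)^{1/(2\alpha+1)}$ then gives the upper bounds. When $r=1$, (6.5) follows from the uniform partition and (6.4). This covers (i), and (ii) for $p=2$.

Now let $2<p=q<\infty$, and put $s=2\alpha p/(p-2)$, so that $r=s/(s+1)$. Every point lies in a relatively open interval $I\subset[0,1]$ with

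$$|I|^{s+1}=t^sA^{-r}\int_IR^{-r}.$$

Indeed, since $R\le1$, the left side is the smaller one for very short intervals, while it is at least the right side for $I=[0,1]$. Choose a minimal finite subcover. No point lies in more than two of its intervals, so

$$\sum_I|I|^{s+1}\le2t^s,\qquad\sum_I\iota_I^{-1}=2^{1/r}A\sum_I(|I|/t)^{s+1}\lesssim A/t .$$

For real-valued $g$, let $d_I$ be $|I|^{-\alpha}$ times its $L_p(I)$ distance to the polynomials. Since $p=q$, (B3) gives

$$\sum_Id_I^p\lesssim\int_0^1u^{-\alpha p-1}\|\Delta_u^kg\|_p^p\,du\le\|g\|_B^p .$$

By Hölder's inequality,

$$\sum_I\mathcal E_I(g)\le\sum_I|I|^{2\alpha+1-2/p}d_I^2\lesssim\Big(\sum_I|I|^{s+1}\Big)^{1-2/p}\|g\|_B^2\lesssim t^{2\alpha}\|g\|_B^2 .$$

Take $g=\varepsilon\cdot h$ with $h$ feasible, and average over $\varepsilon$. Lemma 1(iii) gives $\sum_I\mathcal E_I(h)\lesssim t^{2\alpha}$, and (6.5) follows from lemma 8.

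*Lower bound.* Let $R_1\ge R$ be a positive step function, and put $A_1=(\int R_1^{-r})^{1/r}$. Define $t$ by $nt^{2\alpha+1}=A_1^{2r/p}$. In each interval of constancy of $R_1$, place as many adjacent bumps $h_l(x)=a\chi((x-x_l)/d)$ as will fit, where

$$d=tR_1^{r-1},\qquad a=(nR_1d)^{-1/2}.$$

For large $n$ the bumps fill at least half of each such interval. Their supports are disjoint and $nQ(h_l)\le1$, so the information constraint in the definition of feasibility holds. At each point at most $k+1$ coordinates of $\Delta_u^kh$ are non-zero. Since $p=q$, it follows that

$$\|h\|_B^p\lesssim\sum_l\|h_l\|_B^p\lesssim\int_0^1(ad^{-\alpha})^p=(nt^{2\alpha+1})^{-p/2}A_1^r=1 .$$

Thus a constant multiple of $h$ is feasible, and

$$\rho_n^2\gtrsim\int_0^1a^2=\frac{A_1^r}{nt}=(A_1/n)^{2\alpha/(2\alpha+1)}.$$

The function $R$ has bounded variation, so it is almost everywhere the decreasing limit of such step functions. By monotone convergence $A_1\uparrow A$, and theorem 2 completes the proof. ∎

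*Proof of corollary 1.* With $G(x)=\int_0^xg$,

$$Q(g)\asymp\iint_{u<v}\{G(v)-G(u)\}^2(v-u)^{-1-\beta}\,du\,dv .$$

For $t=1/J\le1/16$, put $\iota(t)=t^2\int_t^1s^{-1-\beta}ds$.

Let $I$ have length $t$. Restrict one variable to $I$, and the other to distances between $t$ and $1/4$ from $I$, on a side where there is room. This gives $Q\gtrsim\iota(t)Q_I$, where

$$Q_I(g)=t^{-2}\min_{a\in\mathbb R}\int_I(G-a)^2 .$$

This form satisfies the first two hypotheses of lemma 8, by the Cauchy–Schwarz inequality and by scaling. With (6.4) we obtain $\rho_n^2\lesssim t^{2\alpha}+1/\{nt\,\iota(t)\}$.

Conversely, let $g=a\cdot b$, with $b$ as in (6.3). Since $\int\chi=0$, we have $\|G\|_2\lesssim t\|g\|_2$. Therefore

$$\int\{G(u+s)-G(u)\}^2du\lesssim\min(s,t)^2\|g\|_2^2,$$

and so $Q(g)\lesssim\iota(t)t^{2\alpha+1}|a|^2$.

Choose $t$ so that $nt^{2\alpha+1}\iota(t)\asymp1$. A constant multiple of $b$ is then feasible, and $\rho_n^2\asymp t^{2\alpha}$. In the three cases, $\iota(t)$ is of order $t^{2-\beta}$, $t^2\log(1/t)$ and $t^2$. Now apply theorem 2. ∎

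*Proof of corollary 2.* Two points at distance at most $w/2$ both lie in $W$ with probability at least $w/4$, and $|W|\le w$. Hence

$$Q(g)\gtrsim\frac1w\iint_{|x-x'|\le w/2}\{g(x)-g(x')\}^2\,dx\,dx'\gtrsim\sum_{j\ge1}\min(1,j^2w^2)\,g_j^2,$$

where $g_j=\int g(x)\sqrt2\cos(j\pi x)\,dx$. The second inequality is Parseval's identity for the even 2-periodic extension of $g$; it uses the fact that folding the circle onto $[0,1]$ does not increase distances.

A feasible $h$ has integral zero. For $\varphi\in L_2$, the Cauchy–Schwarz inequality therefore gives

$$\Big|\int h\varphi\Big|^2=\sup_{|a|=1}\Big(\int(a\cdot h)\varphi\Big)^2\lesssim\frac1n\sum_{j\ge1}\varphi_j^2\{1+(jw)^{-2}\}.$$

Sum over an orthonormal basis of the piecewise polynomials on $J$ equal intervals. Bessel's inequality and (6.4) yield

$$\rho_n^2\lesssim J^{-2\alpha}+(J+w^{-2})/n .$$

Taking $J\asymp n^{1/(2\alpha+1)}$ and recalling that $\rho_n\le1$ gives the upper bound.

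For the lower bound, $Q(x-1/2)\le w^2$, so $c\min\{1,(nw^2)^{-1/2}\}(x-1/2)$ is feasible. The two assertions of theorem 2 now give the two terms. ∎
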